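# Non-Euclidean Descent Without Weight Decay is Rate-Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no choice of learning rates or momentum can replace weight decay in sign descent, spectral descent, or greedy coordinate descent. Consider an $L$-smooth convex objective with a minimizer within distance $B$ of the initialization, and let $\kappa$ be the total factor by which decay shrinks the weights over $T$ steps. We show that the best worst-case error of these methods is
$$\Theta\Big(LB^2\max\big\{(\kappa^4T)^{-1/3},\;T^{-1}\big\}\Big),$$
with absolute constants. Without decay the optimal rate is therefore $T^{-1/3}$, and the rate $1/T$ is attainable exactly when $\kappa$ is at least of order $\sqrt T$. The lower bound uses a single objective that is hard for all nonnegative learning rates and momentum weights, even if they are chosen with full knowledge of that objective. The upper bound uses an explicit two-phase schedule and holds in every norm. The lower bound covers Signum, Lion and Muon with exact gradients and exact normalization. It also gives a polynomial slowdown for Adam with zero stabilizing constant under every learning-rate schedule.

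## 1 Introduction

### 1.1 Background and Motivation

Many learning algorithms repeatedly move in the steepest direction for a non-Euclidean norm. Does such an algorithm need weight decay in order to optimize quickly, or can a good learning-rate schedule do the same job? We prove that decay is needed, and we determine how much.

The cause is drift. Sign descent moves a coordinate at full speed however small its partial derivative is. While it repairs the coordinates that currently determine the loss, it can push all the others away from their optimal values. These coordinates become relevant later and take longer to repair, which allows still more drift. Rescaling the steps changes the speeds of repair and drift together, and averaging gradients preserves the sign that causes the drift. Weight decay acts on the accumulated displacement itself.

Steepest descent for the $\ell_1$, $\ell_\infty$ and spectral norms underlies boosting, sign-based optimizers (Bernstein et al., 2018; Chen et al., 2023), and Muon (Jordan et al., 2024), respectively. Its standard $O(1/T)$ guarantee involves the radius of the initial sublevel set (Kelner et al., 2014). That radius can be arbitrarily larger than the distance $B$ to a minimizer.

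Two kinds of guarantee are known in terms of $B$ alone. Without decay, the restricted-step analysis of Zhang and Yu (2005) gives $O(T^{-1/3})$; see also Temlyakov (2014). With decay, the update can be made a Frank–Wolfe step (Frank and Wolfe, 1956; Jaggi, 2013), which gives $O(1/T)$. This connection has been developed for modern optimizers by Xie and Li (2024), Pethick et al. (2025), and Kovalev (2025). Mukherjee, Rudin and Schapire (2013) met a similar gap for AdaBoost: they proved $O(T^{-1/5})$ for the original algorithm and $O(1/T)$ for a variant that scales its weights back.

These upper bounds leave open whether the gap is real once learning rates and momentum are optimized. In Euclidean space gradient descent needs no decay, and a schedule alone can even beat $1/T$ (Altschuler and Parrilo, 2025). The known lower bounds do not decide the question. Guzmán and Nemirovski (2015) treat general first-order methods on $\ell_\infty$ and spectral balls, and obtain $1/T$ up to a logarithm. Klusowski and Siegel (2023) show that matching pursuit has worst-case squared error about $T^{-0.365}$, but for a specified step rule. Karimireddy et al. (2019) show failures of sign descent that rely on nonsmoothness or gradient noise.

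We close the gap between $T^{-1/3}$ and $T^{-1}$ for all schedules and momenta at once, and we find the optimal rate for every intermediate amount of decay.

### 1.2 Setup and Overview of Results

We study methods that average past gradients, take a steepest direction for the average, shrink the weights, and add a nonnegative combination of the directions found so far. The product of the inverse shrinkage factors is bounded by $\kappa$.

Theorem 3.3 gives a schedule that attains the rate in the abstract. It reaches $O(1/T)$ with $\kappa=\sqrt T$, whereas the usual Frank–Wolfe schedule has $\kappa\asymp T^2$. Its first phase is the argument of Zhang and Yu (2005), which follows the error and the norm of the iterate jointly, as in DeVore and Temlyakov (1996). Its second phase uses decay to reduce both quantities.

Theorem 3.5, our main result, is the matching lower bound, and Corollary 3.6 records the threshold $\kappa\asymp\sqrt T$. The hard objective is a smoothed maximum of affine functions that are revealed one at a time. This device goes back to Nemirovski and Yudin (1983) and, in smoothed form, Guzmán and Nemirovski (2015). We add a growth law for the drift that every schedule must obey. To avoid losing a logarithm, we smooth the maximum along a binary tree with unequal widths. Smoothing along a tree was used for a different purpose by Hoda et al. (2010).

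Section 2 defines the methods and Section 3 states the results. Section 4 applies them to standard optimizers, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on a finite-dimensional space, with dual norm $\|\cdot\|_*$. A function $f$ is *$L$-smooth* if $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ for all $x,x'$. Let $\mathcal F(L,B)$ be the class of convex $L$-smooth functions that have a minimizer $x^*$ with $\|x^*\|\le B$. We write
$$R(x)=f(x)-f(x^*).$$

A *run* of length $T$ starts at $x_0=0$ and satisfies, for $0\le n<T$,
$$
m_n=\sum_{i\le n}b_{n,i}\nabla f(x_i),\qquad
d_n\in\arg\min_{\|d\|\le1}\langle m_n,d\rangle,\qquad
x_{n+1}=(1-\lambda_n)x_n+\sum_{i\le n}a_{n,i}d_i .
\tag{1}
$$
Here $a_{n,i},b_{n,i}\ge0$, $\sum_i b_{n,i}>0$, and $0\le\lambda_n<1$. The coefficients are otherwise unrestricted. In particular, they may depend on $f$, and ties may be broken in any way. The *decay factor* of the run is
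$$\prod_{n<T}(1-\lambda_n)^{-1}.$$
A run is *plain* if $m_n=\nabla f(x_n)$ and $x_{n+1}=(1-\lambda_n)x_n+\alpha_nd_n$ for some learning rates $\alpha_n\ge0$.

For an integer $T\ge1$ and real numbers $\kappa,\Gamma\ge1$, define
$$
r_\Gamma(T,\kappa)=\max\Big\{\big(\kappa^{2\Gamma+2}\,T^{\Gamma}\big)^{-1/(\Gamma+2)},\;T^{-1}\Big\}.
$$
The main case is
$$r(T,\kappa):=r_1(T,\kappa)=\max\{(\kappa^4T)^{-1/3},\,T^{-1}\}.$$
Values $\Gamma>1$ are needed only for Adam. We write $\mathbf 1$ for the all-ones vector and $e_k$ for the standard basis vectors.

## 3 Mathematical Results

### 3.1 Upper Bounds Under a Decay Budget

We begin with a standard consequence of convexity.

**Observation 3.1.** If $f\in\mathcal F(L,B)$, $\|x\|\le s$ and $g=\nabla f(x)$, then
$$R(x)\le\langle g,x-x^*\rangle\le\langle g,x\rangle+B\|g\|_*\le(B+s)\|g\|_* .$$

Frank–Wolfe analyses use the third expression, and decay-free analyses use the fourth. One step can exploit both.

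**Lemma 3.2.** In the setting of Observation 3.1, let $d$ minimize $\langle g,\cdot\rangle$ over the unit ball. For $\lambda\in[0,1]$ and $\mu\ge0$, put $\alpha=\lambda B+\mu(B+s)$ and $x'=(1-\lambda)x+\alpha d$. Then $\|x'\|\le(1-\lambda)s+\alpha$ and
$$R(x')\le(1-\lambda-\mu)R(x)+\tfrac L2(\lambda+\mu)^2(B+s)^2 .$$

When $s\gg B$, the error contracts at rate $\lambda+\mu$ while the norm bound grows at rate about $\mu-\lambda$. To first order, their product is unaffected by $\mu$ and contracts at rate $2\lambda$. This factor of two is the source of the square-root threshold.

**Theorem 3.3.** For all $B>0$ and $T,\kappa\ge1$ there are learning rates $\alpha_n$ and decay rates $\lambda_n$, with decay factor at most $\kappa$, that have the following property. In every norm, for every $L>0$ and every $f\in\mathcal F(L,B)$, the resulting plain run satisfies
$$R(x_T)\le C\,LB^2\,r(T,\kappa),$$
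where $C$ is an absolute constant.

### 3.2 Lower Bounds and the Decay Threshold

We first isolate the property of the directions that causes drift. Fix a differentiable $h:\mathbb R^D\to\mathbb R$ and a vector $\eta$ with positive entries. A vector has *depth at most $K$* if it equals $q-\eta$, where $q\ge0$ and $q_k=0$ for $k>K$.

Consider a sequence
$$
y_0=\mathbf 1,\qquad y_{n+1}-\mathbf 1=(1-\lambda_n)(y_n-\mathbf 1)+\sum_{i\le n}a_{n,i}v_i\quad(0\le n<T),
\tag{2}
$$
with coefficients as in (1). We call it *$\Gamma$-admissible* if the following holds for all $n<T$ and $K<D$: whenever $\nabla h(y_0),\dots,\nabla h(y_n)$ all have depth at most $K$,
$$\|v_n\|_\infty\le\Gamma\qquad\text{and}\qquad v_{n,k}=1\ \text{ for all }k>K .$$

**Lemma 3.4.** For all $T,\kappa,\Gamma\ge1$ there are a dimension $D\le6T$, a vector $\eta=\eta_0(1,\dots,1,D)$ with $\eta_0>0$, and a convex function $h:\mathbb R^D\to[0,\infty)$ such that:

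1. $h(-\mathbf 1)=0$, and $h$ is $C_\Gamma$-smooth for $\ell_\infty$.
2. Every $\Gamma$-admissible sequence with decay factor at most $\kappa$ satisfies $h(y_n)\ge c_\Gamma\, r_\Gamma(T,\kappa)$ for all $n\le T$.

The positive constants $c_\Gamma$ and $C_\Gamma$ depend only on $\Gamma$.

After a linear change of variables, steepest directions in the following four norms produce $1$-admissible sequences.

**Theorem 3.5.** Let $L,B>0$ and $T,\kappa\ge1$. There is a $D\le6T$ for which the following holds. For each of the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^D$, and each of the spectral and nuclear norms on $\mathbb R^{D\times D}$, there is an $f\in\mathcal F(L,B)$ such that every run with decay factor at most $\kappa$ satisfies
$$\min_{n\le T}R(x_n)\ge c\,LB^2\,r(T,\kappa),$$
where $c>0$ is an absolute constant.

The objective is fixed before the coefficients are chosen. The bound therefore holds under line search, randomized schedules, and exhaustive tuning on the objective itself.

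**Corollary 3.6.** In each of these four norms, uniformly over the dimension:

- The optimal worst-case error of runs without decay is $\Theta(LB^2T^{-1/3})$.
- A guarantee $R(x_T)\le A\,LB^2/T$ on $\mathcal F(L,B)$, by runs with decay factor at most $\kappa$, requires $\kappa\ge(c/A)^{3/4}\sqrt T$.
- A decay factor of $\sqrt T$ suffices for such a guarantee with $A=C$.

## 4 Application to Standard Optimizers

### 4.1 Sign, Spectral, and Greedy Methods

With exact gradients, Signum and Lion take the sign of a nonnegative combination of past gradients. They are runs for $\ell_\infty$. Muon with exact orthogonalization takes a polar factor of such a combination, with or without Nesterov momentum, and is a run for the spectral norm. In each case $\lambda_n$ is the learning rate times the decoupled weight-decay coefficient.

Greedy coordinate descent and stagewise boosting are runs for $\ell_1$ with decay factor one, whether they use line search, shrinkage, or prescribed steps. Adding heavy-ball or Nesterov extrapolation to a decay-free method also gives a run, because each increment remains a nonnegative combination of past directions. Theorem 3.5 applies to all of these methods.

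### 4.2 Adam

Consider Adam with bias correction, decoupled decay, and stabilizing constant zero (Kingma and Ba, 2015; Loshchilov and Hutter, 2019). With $g_i=\nabla f(x_i)$ and coordinatewise operations, it is
$$
x_0=0,\qquad x_{n+1}=(1-\lambda_n)x_n-\alpha_n\frac{\sum_{i\le n}b_{n,i}\,g_i}{\big(\sum_{i\le n}b'_{n,i}\,g_i^2\big)^{1/2}} .
$$
The weights $b_{n,i}\propto\beta_1^{n-i}$ and $b'_{n,i}\propto\beta_2^{n-i}$ each sum to one, and $0/0=0$.

**Corollary 4.1.** Suppose $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, and put
$$\Gamma=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}} .$$
For all $L,B>0$ and $T,\kappa\ge1$ there is an $f\in\mathcal F(L,B)$, for the $\ell_\infty$ norm in dimension at most $6T$, on which Adam satisfies
$$\min_{n\le T}R(x_n)\ge c_\Gamma\,LB^2\,r_\Gamma(T,\kappa)$$
for all $\alpha_n\ge0$ and all decay schedules with decay factor at most $\kappa$.

Without decay the bound has order $T^{-\Gamma/(\Gamma+2)}$. The exponent is $1/3$ when $\beta_1=\beta_2$. It is about $0.368$ for $(\beta_1,\beta_2)=(0.9,0.95)$ and about $0.784$ for $(0.9,0.999)$.

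## 5 Conclusion

We have determined, up to absolute constants, the optimal rate of sign, spectral and greedy descent as a function of the number of steps and the total weight decay. The $T^{-1/3}$ guarantee for decay-free descent cannot be improved by any schedule or momentum of the form (1). Decay improves it by the factor $\kappa^{-4/3}$ until the rate reaches $1/T$.

### 5.1 Practical Implications

For these methods, weight decay can be necessary for reducing the training objective quickly, even when there is no noise and no question of generalization. The relevant quantity is cumulative. A worst-case rate of $1/T$ requires
$$\sum_{n<T}-\log(1-\lambda_n)\ \ge\ \tfrac12\log T-O(1).$$
A constant per-step decay must therefore be at least about $(\log T)/(2T)$. Theorem 3.3 shows that this total is enough when it is suitably scheduled.

### 5.2 Scope and Future Directions

Our results are worst-case statements for convex objectives with exact gradients, in dimension growing with $T$. Decay is directed toward the initialization. The class (1) excludes negative coefficients, error feedback, a penalty added to the gradient before normalization, and averaging of the iterates after training. The lower bound also uses exact normalization of small gradient components.

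Our $\ell_1$ objective is a convex function of the margins of $\pm1$-valued hypotheses, but it is not a sum of per-example losses. The optimal rate over all schedules for a particular loss, such as the logistic loss, is not determined here. For Adam we prove only a lower bound.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
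- S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- J. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv preprint, 2025.
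- I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.
- I. Mukherjee, C. Rudin and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- V. Temlyakov. Greedy expansions in convex optimization. *Proceedings of the Steklov Institute of Mathematics*, 2014.
- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.
- T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 2005.

## A Detailed Proofs

We recall the conclusion of each result before proving it.

### A.1 Upper Bounds Under a Decay Budget

**Lemma 3.2.** With $\alpha=\lambda B+\mu(B+s)$ and $x'=(1-\lambda)x+\alpha d$, we have $\|x'\|\le(1-\lambda)s+\alpha$ and
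$$R(x')\le(1-\lambda-\mu)R(x)+\tfrac L2(\lambda+\mu)^2(B+s)^2.$$

*Proof.* The norm bound is the triangle inequality. Since $\langle g,d\rangle=-\|g\|_*$, Observation 3.1 gives
$$
\langle g,x'-x\rangle=-\lambda\big(\langle g,x\rangle+B\|g\|_*\big)-\mu(B+s)\|g\|_*\le-(\lambda+\mu)R(x).
$$
Also $\|x'-x\|\le\lambda s+\alpha=(\lambda+\mu)(B+s)$. Substitute both bounds into
$$f(x')\le f(x)+\langle g,x'-x\rangle+\tfrac L2\|x'-x\|^2 .\qquad\blacksquare$$

**Theorem 3.3.** Some schedule depending only on $B,T,\kappa$, with decay factor at most $\kappa$, guarantees $R(x_T)\le CLB^2r(T,\kappa)$.

*Proof.* Multiplying $f$ by a positive constant does not change the directions, so by rescaling we may take $L=B=1$. Then $R(x_0)\le1/2$, and for $T<6$ it suffices not to move. Otherwise put
$$
M=\lfloor T/2\rfloor,\qquad M_0=\min\{M,\lceil M\kappa^{-1/3}\rceil+2\},\qquad \rho=M_0/M,\qquad \sigma=\rho M^{1/3}.
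$$
Note that $3\le M_0\le M$.

*First phase.* Take $M$ steps with no decay and learning rate $\alpha=\sigma/M$. Apply Lemma 3.2 with $s=n\alpha$ and $\mu=\alpha/(1+n\alpha)$. Since $1-\mu\le1/(1+\mu)$,
$$
(1+(n+1)\alpha)R(x_{n+1})\le(1+n\alpha)R(x_n)+(1+\sigma)\alpha^2/2 .
$$
Summing gives
$$
R(x_M)\le\frac1{2\sigma}+\frac{\sigma^2}{2M},\qquad\|x_M\|\le\sigma .
\tag{3}
$$

*Second phase.* Index the next steps by $j=M_0+1,\dots,M$, and define $s_j=5+M_0\sigma/j$. In step $j$ apply Lemma 3.2 with
$$s=s_{j-1},\qquad\lambda=3/j<1,\qquad\mu=2/j .$$
These norm bounds are valid because $s_{M_0}\ge\sigma$ and
$$(1-\lambda)s_{j-1}+\lambda+\mu(1+s_{j-1})=(1-1/j)s_{j-1}+5/j=s_j .$$

Let $E_j$ be the error after step $j$, with $E_{M_0}=R(x_M)$. We have $1-5/j\le(1-1/j)^5$ and $1+s_{j-1}\le6+2M_0\sigma/j$. Therefore
$$j^5E_j\le(j-1)^5E_{j-1}+C\big(j^3+jM_0^2\sigma^2\big).$$
Sum over $j$ and use (3) and $\rho\le1$:
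$$
E_M\le C\Big(\frac{\rho^5}{\sigma}+\frac{\rho^2\sigma^2}{M}+\frac1M\Big)=C\Big(2\rho^4M^{-1/3}+\frac1M\Big).
$$
Since $\rho\le\kappa^{-1/3}+3/M$, this is $O(r(T,\kappa))$. In any remaining steps take $\alpha_n=\lambda_n=0$.

If $M_0=M$, the decay factor is one. Otherwise it equals
$$
\prod_{j=M_0+1}^M\frac j{j-3}=\frac{M(M-1)(M-2)}{M_0(M_0-1)(M_0-2)}\le\Big(\frac M{M_0-2}\Big)^3\le\kappa .\qquad\blacksquare
$$

### A.2 Lower Bounds and the Decay Threshold

Fix $T,\kappa,\Gamma$, and let
$$\xi=\frac1{\Gamma+1},\qquad\zeta=\frac1{1+\xi}\in[2/3,1).$$
The construction has a parameter $\theta\in(0,1]$, which will be chosen depending only on $\Gamma$. The positive constants $c,C,c_1,C_0$ below depend at most on $\Gamma$, and not on $\theta$. The values of $c$ and $C$ may change from line to line.

**Slopes.** Let $N$ be the smallest power of two with $N\ge T+3$, and let $D=N-1$. Then $T+2\le D\le6T$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and define
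$$
\omega_k=2^{\nu(k)/8},\qquad u_k=1+\sum_{i<k}\omega_i,\qquad
\varphi(u)=\max\{u^{-1},(\kappa u)^{-\zeta}\},\qquad \delta_k=\varphi(u_k).
$$
Counting the multiples of each power of two gives, for $k\le j$,
$$
j-k\le u_j-u_k\le\sum_{0\le\nu\le\log_2j}2^{\nu/8}\big((j-k)2^{-\nu}+1\big)\le C\big(j-k+j^{1/8}\big).
\tag{4}
$$
In particular $k\le u_k\le Ck$.

For $u\le u'$ we have $u/u'\le\varphi(u')/\varphi(u)\le(u/u')^{2/3}$. Hence $\delta_k$ decreases from $\delta_1=1$, and for $k\le j$,
$$
c\,\varphi(k)\le\delta_k\le\varphi(k)\le k^{-2/3},\qquad
c\,\frac kj\le\frac{u_k}{u_j}\le\frac{\delta_j}{\delta_k}\le C\Big(\frac kj\Big)^{2/3}.
\tag{5}
$$
Using $1-t^{2/3}\ge\frac23(1-t)$ with $t=u_k/u_{k+1}$, we also obtain
$$
\delta_k-\delta_{k+1}\ge c\,\omega_k\delta_k/k .
\tag{6}
$$

**The tree.** Form a binary tree with leaves $1,\dots,N$ and internal nodes labeled $1,\dots,N-1$. Node $i$ splits an interval of leaves between $i$ and $i+1$:

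- If $i$ is a power of two, its children cover $(i/2,i]$ and $(i,N]$.
- Otherwise, its children cover $(i-2^{\nu(i)},i]$ and $(i,i+2^{\nu(i)}]$.

Each of these intervals is a single leaf or the interval split by another node. The root is node $1$.

We use two properties of this tree. First, every leaf or node below node $i$ has label greater than $i/2$. So if $i$ is the lowest common ancestor of leaves $k<j$, then
$$k\le i<\min\{j,2k\}.\tag{7}$$
Second, a downward path of internal nodes begins with a possibly empty string of consecutive powers of two. From the last of these, or from its first node if there are none, $\nu$ strictly decreases along the path.

**The smoothed maximum.** For $w>0$, let
$$
\operatorname{smax}_w(s,t)=
\begin{cases}
\max\{s,t\},&|s-t|\ge w,\\[2pt]
\dfrac{s+t}2+\dfrac{(s-t)^2}{4w}+\dfrac w4,&|s-t|<w.
\end{cases}
$$
This function is convex, continuously differentiable, nondecreasing in each argument, and at least $\max\{s,t\}$. Its partial derivatives are $\pi$ and $1-\pi$, where $\pi$ is $\frac12+\frac{s-t}{2w}$ clipped to $[0,1]$.

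Given $y\in\mathbb R^D$, give leaf $k\le D$ the value $z_k=\delta_ky_k$, and give leaf $N$ the value $z_N=0$. Node $i$ combines the values of its children by $\operatorname{smax}_{w_i}$, where
$$w_i=\theta\,\omega_i\delta_i^2 .$$
Let $F(y)$ be the value at the root. Then $F$ is convex and $F\ge\max_kz_k\ge0$.

Let $p_k(y)$ be the product of the partial derivatives along the path from the root to leaf $k$. These weights form a probability vector, and $\partial F/\partial y_k=\delta_kp_k$ for $k\le D$.

**Lemma A.1.** The function $F$ has the following properties.

(a) It is $(C/\theta)$-smooth for $\ell_\infty$.

(b) If $p_j(y)>0$, $k\ne j$, and $i$ is the lowest common ancestor of $j$ and $k$, then
$$z_k-z_j\le C_0\,\theta\,\omega_i\delta_i^2 .$$

(c) If $C_0\theta<1$, then $F(-\mathbf 1)=0$.

*Proof.* (a) Let $V$ be the value at node $i$, and let $V_1,V_2$ be the values at its children. The gradients of $V_1$ and $V_2$ are convex combinations of $0$ and vectors $\delta_ke_k$ with $k>i/2$. By (5) they have $\ell_1$ norm at most $C\delta_i$. Consequently, in
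$$\nabla V=\pi\nabla V_1+(1-\pi)\nabla V_2,$$
the coefficient $\pi$ is $(C\delta_i/w_i)$-Lipschitz in $y$.

It follows that the smoothness constant of $V$ exceeds the larger of those of $V_1$ and $V_2$ by at most $C\delta_i^2/w_i=C/(\theta\omega_i)$. Each value of $\nu$ occurs at most twice on a downward path. So $\sum1/\omega_i\le C$ along every such path, which proves (a).

(b) If the partial derivative of $\operatorname{smax}_w(s,t)$ in $t$ is positive, then $s<t+w$. By monotonicity,
$$\operatorname{smax}_w(s,t)\le\operatorname{smax}_w(t+w,t)=t+w.$$
The symmetric statement holds for $s$. Thus the value at node $i$ is at most $z_j$ plus the sum of the widths on the path from $i$ to leaf $j$. That value is also at least $z_k$.

It remains to bound the sum of widths by $Cw_i$. Along the initial powers of two, (5) gives
$$w_{2^\ell i}\le C\,2^{\ell/8-4\ell/3}w_i,$$
which is summable in $\ell$. Let $i'$ be the last of these nodes, or $i'=i$ if there are none. Below $i'$, the values of $\nu$ strictly decrease and all slopes are at most $C\delta_{i'}$. The remaining widths therefore sum to at most $Cw_{i'}\le Cw_i$.

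(c) Suppose $p_j(-\mathbf 1)>0$ for some $j<N$, and apply (b) with $k=N$. Since $i\ge j$ and $\omega_i\delta_i\le i^{1/8-2/3}\le1$, we get $\delta_j\le C_0\theta\delta_j$, a contradiction. Hence $p_N=1$. Every node on the path to leaf $N$ then has the same value as its child on that path, so $F(-\mathbf 1)=z_N=0$. $\blacksquare$

**Lemma 3.4.** There is a convex, $C_\Gamma$-smooth $h\ge0$ with $h(-\mathbf 1)=0$ such that every $\Gamma$-admissible sequence with decay factor at most $\kappa$ has $h(y_n)\ge c_\Gamma r_\Gamma(T,\kappa)$ for all $n\le T$.

*Proof.* **Step 1: the objective.** Let
$$\varepsilon=\frac{c_1}4\min_{1\le J\le T+1}J\delta_J^2,$$
where $c_1$ is the constant in (12) below. That constant will not depend on $\theta$ or $\varepsilon$. Since $J\varphi(J)^2=r_\Gamma(J,\kappa)$ decreases in $J$, (5) gives $\varepsilon\ge c\,r_\Gamma(T,\kappa)$.

Choose $\eta_0$ so that $\|\eta\|_1=\min\{\varepsilon,\delta_D/2\}$, and put
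$$G(y)=F(y)-\langle\eta,y\rangle .$$
Because $F(y)\ge\delta_D\max\{0,y_1,\dots,y_D\}$, we have $G\ge F/2\ge0$ everywhere. We require $C_0\theta<1$, so that $G(-\mathbf 1)=\|\eta\|_1\le\varepsilon$.

Let $H$ be the function that vanishes on $(-\infty,0]$ and has derivative $\min\{t/\varepsilon,1\}$ at $t>0$. Define
$$h(y)=H\big(G(y)-\varepsilon\big).$$
Then $h$ is convex and nonnegative, and $h(-\mathbf 1)=0$. Moreover,
$$
F(y)\ge4\varepsilon\quad\Longrightarrow\quad h(y)\ge\varepsilon/2\ \text{ and }\ \nabla h(y)=\nabla F(y)-\eta .
\tag{8}
$$

Let $\Lambda=C/\theta$ be the smoothness constant of $G$ from Lemma A.1. A nonnegative $\Lambda$-smooth function satisfies $\|\nabla G\|_1^2\le2\Lambda G$, as one sees by taking a steepest descent step. The function $\chi=H'(G-\varepsilon)$ equals one wherever $G\ge2\varepsilon$, so it is $(\sqrt{4\Lambda\varepsilon}/\varepsilon)$-Lipschitz.

For $G(y')\le G(y)$, write
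$$
\nabla h(y)-\nabla h(y')=\chi(y)\big(\nabla G(y)-\nabla G(y')\big)+\big(\chi(y)-\chi(y')\big)\nabla G(y').
$$
The last term vanishes unless $G(y')<2\varepsilon$, and in that case $\|\nabla G(y')\|_1\le\sqrt{4\Lambda\varepsilon}$. Thus $h$ is $5\Lambda$-smooth.

**Step 2: the induction.** Fix a $\Gamma$-admissible sequence with decay factor at most $\kappa$. Define
$$
S_0=1,\qquad S_{n+1}=1+(1-\lambda_n)(S_n-1)+\sum_{i\le n}a_{n,i}.
$$
This is the value of a coordinate on which every direction so far has equaled one. Also put
$$\kappa_n=\prod_{i<n}(1-\lambda_i)^{-1},\qquad P_n=\kappa_nS_n .$$
We have $S_n\ge1$ and $\kappa_n\le\min\{\kappa,P_n\}$. From the definitions and (2),
$$
\begin{aligned}
P_{n+1}-P_n&=(\kappa_{n+1}-\kappa_n)+\kappa_{n+1}\sum_{i\le n}a_{n,i}\ \ge0,\\
\kappa_{n+1}y_{n+1}-\kappa_ny_n&=(\kappa_{n+1}-\kappa_n)\mathbf 1+\kappa_{n+1}\sum_{i\le n}a_{n,i}v_i .
\end{aligned}
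$$

Let $K_n$ be the largest leaf that has positive weight at one of $y_0,\dots,y_n$, and let $K_{-1}=0$. We prove by induction on $n\le T$ that
$$K_n\le K_{n-1}+1\qquad\text{and}\qquad F(y_n)\ge4\varepsilon .\tag{9}$$
Together with (8), this proves the lemma.

Assume (9) at all indices below $n$. For each $i<n$ we have $K_i\le i+1<D$. By (8), the gradients $\nabla h(y_0),\dots,\nabla h(y_i)$ have depth at most $K_i$. Admissibility gives $\|v_i\|_\infty\le\Gamma$ and $v_{i,k}=1$ for $k>K_i$. Consequently, for all $\tau'\le\tau\le n$,
$$
y_{\tau,k}=S_\tau\quad(K_{\tau-1}<k\le D),\qquad
\|\kappa_\tau y_\tau-\kappa_{\tau'}y_{\tau'}\|_\infty\le\Gamma(P_\tau-P_{\tau'}).
\tag{10}
$$

**Step 3: growth of the drift.** For $1\le k\le K_{n-1}$, let $\tau_k<n$ be the first time at which $K_{\tau_k}\ge k$, and put $Q_k=P_{\tau_k}$. By the induction hypothesis, $K_{\tau_k-1}=k-1$ and $K_{\tau_k}=k$. Hence $p_k(y_{\tau_k})>0$, and (10) gives $y_{\tau_k,k}=S_{\tau_k}$.

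Take $k<j\le K_{n-1}$ and write $\tau=\tau_j$. The second part of (10) gives
$$\kappa_\tau y_{\tau,k}\ge Q_k-\Gamma(Q_j-Q_k).$$
Leaf $j$ has positive weight at time $\tau$. Lemma A.1(b), together with (7) and $\theta\le1$, gives
$$\delta_ky_{\tau,k}\le\delta_jS_\tau+C_0\,j^{1/8}\delta_k^2 .$$
Multiply this by $\kappa_\tau/\delta_k$, use $\kappa_\tau\le Q_j$, and combine it with the previous bound. With $\rho=\delta_j/\delta_k$, we obtain
$$(1+\Gamma)Q_k\le\big(\Gamma+\rho+C_0\,j^{1/8}\delta_k\big)Q_j,$$
and therefore
$$
\frac{Q_k}{Q_j}\le1-\xi(1-\rho)+C_0\,j^{1/8}\delta_k .
\tag{11}
$$

Apply (11) to consecutive squares $k=t^2$ and $j=(t+1)^2$. By (4) and (5),
$$\rho\ge c,\qquad1-\rho\le C/t,\qquad j^{1/8}\delta_k\le Ct^{-13/12}.$$
Also $\log(1/\rho)\le(1-\rho)/\rho\le(1-\rho)+C/t^2$. Taking logarithms in (11) yields
$$\log\frac{Q_k}{Q_j}\le\xi\log\frac{\delta_j}{\delta_k}+Ct^{-13/12}.$$
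The error terms are summable, $Q_1\ge1$, and $\delta_1=1$. Telescoping gives
$$Q_{t^2}\ge c\,\delta_{t^2}^{-\xi}\qquad\text{whenever }1\le t^2\le K_{n-1}.$$

Set $J=K_{n-1}+1$, so that $J\le T+1$. We claim that $P_n\ge c\,\delta_J^{-\xi}$. For $J=1$ this holds because $P_n\ge1$. For $J>1$, take $t=\lfloor\sqrt{J-1}\rfloor$. Then $P_n\ge Q_{t^2}$, and $J\le4t^2$ gives $\delta_{t^2}\le C\delta_J$ by (5). This proves the claim, and hence
$$S_n\ge\max\{1,\;c\,\delta_J^{-\xi}/\kappa\}.$$

If $\varphi(J)=1/J$, then $J\delta_J\le1$. Otherwise $\delta_J\le(\kappa J)^{-1/(1+\xi)}$, which is equivalent to $J\delta_J\le\delta_J^{-\xi}/\kappa$. In both cases
$$S_n\ge c_1J\delta_J,\tag{12}$$
with $c_1$ depending only on $\Gamma$.

**Step 4: closing the induction.** By (10) and (12),
$$F(y_n)\ge\delta_JS_n\ge c_1J\delta_J^2\ge4\varepsilon .$$

Suppose that $p_j(y_n)>0$ for some $j>J$, and let $i$ be the lowest common ancestor of $J$ and $j$. By (7), $J\le i<\min\{j,2J\}$. By (10), $z_J\ge\delta_iS_n$ and $z_j\le\delta_{i+1}S_n$. The latter bound also holds when $j=N$, since $z_N=0$. Now (6) and Lemma A.1(b) give
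$$
c\,\frac{\omega_i\delta_i}{i}\,S_n\le z_J-z_j\le C_0\,\theta\,\omega_i\delta_i^2 .
$$
Thus $S_n\le C\theta\,i\delta_i\le2C\theta J\delta_J$.

Fix $\theta\in(0,1]$, depending only on $\Gamma$, so small that $C_0\theta<1$ and $2C\theta<c_1$. The last bound then contradicts (12). Hence $K_n\le J$, which proves (9). $\blacksquare$

**Theorem 3.5.** In each of the four norms there is an $f\in\mathcal F(L,B)$ on which every run with decay factor at most $\kappa$ has $\min_{n\le T}R(x_n)\ge cLB^2r(T,\kappa)$.

*Proof.* Take $h$ from Lemma 3.4 with $\Gamma=1$, and let $L_0$ be its smoothness constant. For each norm we give a linear map $U$ into $\mathbb R^D$ such that $\|Ux\|_\infty\le\|x\|$ for all $x$, and $Ux^*=-2\cdot\mathbf 1$ for some $x^*$ of norm $2$. Then
$$f(x)=h(\mathbf 1+Ux)$$
belongs to $\mathcal F(L_0,2)$ and has minimum zero.

A run on $f$ gives a sequence (2), with $y_n=\mathbf 1+Ux_n$ and $v_n=Ud_n$. We have $\|v_n\|_\infty\le1$. The vector $v_n$ minimizes $\langle m,\cdot\rangle$ over the image of the unit ball under $U$, where $m$ is a convex combination of $\nabla h(y_0),\dots,\nabla h(y_n)$. If these gradients have depth at most $K<D$, then so does $m$. To prove $1$-admissibility, it remains to show that $v_{n,k}=1$ for $k>K$ in this situation.

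*The $\ell_\infty$ norm.* Take $U$ to be the identity. For $k>K$ we have $m_k=-\eta_k<0$, which forces $v_{n,k}=1$.

*The $\ell_1$ norm.* Let $U$ be the $D\times D$ matrix whose column $U_j$ has entries $-1$ in rows $k<j$ and $+1$ in rows $k\ge j$. Since $U_1=\mathbf 1$, we may take $x^*=-2e_1$. The image of the unit ball is the convex hull of the vectors $\pm U_j$.

Put $\bar m_j=m_1+\dots+m_j$ and $\bar m_0=0$, so that $\langle m,U_j\rangle=\bar m_D-2\bar m_{j-1}$. Since $m\ge-\eta$, every $j\le D$ satisfies
$$\langle m,-U_j\rangle\ge-\bar m_D-2(D-1)\eta_0 .$$
Since $K<D$ and $\eta_D=D\eta_0$,
$$\langle m,U_{K+1}\rangle=-\bar m_D+2\sum_{k>K}m_k\le-\bar m_D-2D\eta_0 .$$
So no $-U_j$ is a minimizer. For $j>K+1$ we have $\bar m_{j-1}<\bar m_K$, so $U_j$ is not a minimizer either. Hence $v_n$ is a convex combination of $U_1,\dots,U_{K+1}$, all of which equal one in rows $k>K$.

*The matrix norms.* Taking the diagonal maps the spectral unit ball onto the $\ell_\infty$ unit ball, and the nuclear unit ball onto the $\ell_1$ unit ball. Compose it with the corresponding map above, and take $x^*$ diagonal. The image of the unit ball is unchanged, so the same arguments apply.

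In all four cases Lemma 3.4 gives $f(x_n)\ge c\,r(T,\kappa)$ for $n\le T$. Finally, replace $f$ by
$$x\mapsto\frac{LB^2}{4L_0}\,f(2x/B),$$
which belongs to $\mathcal F(L,B)$. The map $x\mapsto2x/B$ carries its runs to runs on $f$ with the same decay factor. $\blacksquare$

**Corollary 3.6.** The optimal decay-free rate is $T^{-1/3}$, and a decay factor of order $\sqrt T$ is necessary and sufficient for the rate $1/T$.

*Proof.* We have $r(T,1)=T^{-1/3}$ and $r(T,\sqrt T)=1/T$. Theorems 3.3 and 3.5 therefore give the first and third claims. For the second, Theorem 3.5 forces $c(\kappa^4T)^{-1/3}\le A/T$, which is equivalent to $\kappa^4\ge(c/A)^3T^2$. $\blacksquare$

### A.3 Application to Standard Optimizers

**Corollary 4.1.** There is an $f\in\mathcal F(L,B)$ on which Adam, with any learning rates and decay factor at most $\kappa$, has $\min_{n\le T}R(x_n)\ge c_\Gamma LB^2r_\Gamma(T,\kappa)$.

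*Proof.* Write the update as $x_{n+1}=(1-\lambda_n)x_n+\alpha_nv_n$. The standard Cauchy–Schwarz bound for Adam gives
$$
v_{n,k}^2\le\sum_{i\le n}\frac{b_{n,i}^2}{b'_{n,i}}
=\Gamma^2\,\frac{\big(1-\beta_2^{n+1}\big)\big(1-(\beta_1^2/\beta_2)^{n+1}\big)}{\big(1-\beta_1^{n+1}\big)^2}\le\Gamma^2 .
$$
The last step uses $(1-s)(1-t)\le(1-\sqrt{st})^2$ for $s,t\in[0,1]$. At $n=0$ the sum equals one, which shows that $\Gamma\ge1$.

Take $h$ from Lemma 3.4 for this $\Gamma$, and let $f(x)=h(\mathbf 1+x)$. Suppose all gradients so far have depth at most $K$. In each coordinate $k>K$ they all equal $-\eta_k$, so $v_{n,k}=1$. Thus $y_n=\mathbf 1+x_n$ is $\Gamma$-admissible, and Lemma 3.4 applies.

The directions $v_n$ do not change when all gradients are multiplied by a positive constant. The rescaling in the proof of Theorem 3.5 therefore completes the proof. $\blacksquare$
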